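# Spherical Boltzmann machines: an elementary proof of the equilibrium phase diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

The spherical Boltzmann machine (SBM) is an energy-based model whose trained weights undergo alignment and condensation transitions in high dimension. Its Bayesian evidence and equilibrium phase diagram have been derived from a Coulomb gas with finite-rank spherical integrals, and by the replica method. We give a short proof whose only substantial outside inputs are Wigner's theorem and concentration for log-concave measures. Tilting the first $K$ rows of a Gaussian matrix by the diagonal of a Schur complement gives both bounds on the evidence. It also gives an explicit ensemble with the same limiting eigenvalues and overlaps as the posterior. All phases follow from one monotone scalar equation. When eigenvalues merge, we show that the overlap formulas must in general be read for the whole cluster of eigenvectors.

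## 1 Introduction

An energy-based model gives a configuration $x$ a probability proportional to $e^{-\mathcal E(x;W)}$, with weights $W$ learned from data. The posterior law of $W$ contains a negative power of the partition function, which makes trained models hard to describe. Tulinski et al. (2026a) obtained a large-$N$ description for the SBM, whose energy is a quadratic form on the sphere. Their equilibrium solution gives the evidence, the outlying eigenvalues of $W$, their alignment with the data, and the condensation of generated samples. It is the basis of their analysis of temperature tuning, double descent and tempered posteriors.

**Contributions.** We prove this equilibrium solution (Sec. 2.1 and App. A of that paper) for every finite rank and all positive hyperparameters, including the phase boundaries. Three steps of the earlier derivation are replaced.

- The Coulomb gas and the rank-$K$ spherical integral become one Gaussian integral over $K$ rows of $W$.
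- The constrained optimization over $K$ eigenvalues and a Lagrange multiplier becomes the minimization of a convex function of one variable.
- Eigenvalues and overlaps are read from an explicit Schur complement and transferred to the posterior by concentration.

**Related works.** The two existing derivations are the saddle-point calculation of Tulinski et al. (2026a) and the replica calculation of Tulinski et al. (2026b). Both are heuristic, and the limiting formulas below are theirs.

The second paper points to a rigorous route through large deviations of deformed Gaussian matrices, proved by Maïda (2007) in rank one and by Guionnet and Husson (2022) in general rank. That route is short once these theorems are granted, but they contain the difficulty. They start from the joint eigenvalue density and need the rank-$K$ spherical integral, which is evaluated by discretizing the spectrum and inducting on the rank. Overlaps require a further argument, given in rank one by Biroli and Guionnet (2020). We use none of these results, although our function $I$ is the lower tail of their rate function for the top eigenvalue.

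Our tools are classical. Finite-dimensional resolvent equations describe the outlier transition of Baik et al. (2005), as in Benaych-Georges and Nadakuditi (2011). Benaych-Georges et al. (2012) used them to obtain large deviations with variational rate functions. The free energy in Lemma 2 goes back to Kosterlitz et al. (1976) and was proved by Guionnet and Maïda (2005). We reprove it with the angular Gaussian envelope that Kent et al. (2018) use for rejection sampling. The evidence bounds follow Cramér's tilting method, and the transfer step is the usual blowing-up argument from concentration of measure. The simplification comes from the choice of tilt, together with the log-concavity of the posterior.

## 2 Spherical Boltzmann machines: Evidence and equilibrium

For a real symmetric $N\times N$ matrix $W$, the SBM draws $x$ from the sphere $|x|^2=N$ with density $e^{x^\top Wx/2}/Z(W)$ relative to surface measure. Fix $K$, numbers $c_1\ge\dots\ge c_K>0$, and $\gamma,\eta,T>0$. By rotation invariance we may take the data covariance to be $C=\sum_{k\le K}c_ke_ke_k^\top$, where the $e_k$ are coordinate vectors. The tempered posterior is

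$$
\mathbb P(dW)=\frac{e^{\mathcal L(W)}\,dW}{\mathcal Y},\qquad
\mathcal L(W)=\frac{N\eta}{2}\operatorname{tr}CW-\frac{N\gamma\eta}{4}\operatorname{tr}W^2-T\eta\ln Z(W).
\tag{1}
$$

Training on $K$ samples corresponds to $T=\operatorname{tr}C=K$. We normalize the evidence $\mathcal Y$ by the Gaussian constant $\mathcal Y_0=\int e^{-N\gamma\eta\operatorname{tr}W^2/4}dW$. The symbols $\mathbb P,\mathbb E$ also refer to the joint law of $W$ and a generated sample $x$, and $\langle\cdot\rangle$ averages over $x$ at fixed $W$.

Write $\lambda_1(W)\ge\dots\ge\lambda_N(W)$ for the eigenvalues and $v_j$ for orthonormal eigenvectors. The *spectral measure* of a unit vector $e$ is $\sum_j(e\cdot v_j)^2\delta_{\lambda_j(W)}$.

Let $\sigma=(\gamma\eta)^{-1/2}$ and let $\rho$ be the semicircle law on $[-2\sigma,2\sigma]$. Set

$$
G(\zeta)=\int\frac{\rho(dt)}{\zeta-t},\qquad F(z)=\int\ln(z-t)\,\rho(dt),\qquad\text{so that}\quad \zeta=\frac1{G(\zeta)}+\sigma^2G(\zeta).
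\tag{2}
$$

On $[2\sigma,\infty)$, the function $G=F'$ decreases from $1/\sigma$ to $0$, and $F=\sigma^2G^2/2-\ln G$.

### 2.1 Equilibrium phase diagram

Let $g_0\in(0,1]$ solve

$$
T(1-g_0)=\sum_{k=1}^K\Big(c_k-\frac{\gamma}{g_0}\Big)_+ .
\tag{3}
$$

The root exists and is unique because the left side decreases to zero, while the right side is nondecreasing and vanishes near $0$. Put

$$
g=\min\{g_0,1/\sigma\},\qquad \mu=1/g+\sigma^2g,\qquad d=\#\{k:c_kg>\gamma\},
$$

so that $G(\mu)=g$. Let $\theta_k=c_k/\gamma$. Define $\ell_k=\theta_k+\sigma^2/\theta_k$ if $\theta_k>\sigma$, and $\ell_k=2\sigma$ otherwise. Finally set

$$
\lambda_k=\min\{\ell_k,\mu\},\qquad \Delta_k=\ell_k-\lambda_k,\qquad \chi_k=\theta_k+\sigma^2/\theta_k-\Delta_k .
\tag{4}
$$

If $\theta_k>\sigma$, then $G(\ell_k)=1/\theta_k$, $\chi_k=\lambda_k$ and $\eta c_k>1/\sigma$. Otherwise $G(\chi_k)=\eta c_k$.

For $s\ge2\sigma$ and $\tau\ge G(s)$, consider the probability measure

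$$
\nu_{s,\tau}(dt)=\frac{\rho(dt)}{\tau(s-t)}+\Big(1-\frac{G(s)}{\tau}\Big)\delta_s(dt),
\qquad
\int\frac{\nu_{s,\tau}(dt)}{\zeta-t}=\frac{1-G(\zeta)/\tau}{\zeta-s}.
\tag{5}
$$

**Theorem 1.** *As $N\to\infty$, the following hold. Random quantities converge in probability, and measures converge weakly.*

*(a) Evidence. $N^{-1}\ln(\mathcal Y/\mathcal Y_0)$ tends to*

$$
\Phi=\frac{\eta}{4\gamma}\sum_{k\le K}c_k^2-\frac{T\eta}{2}\big[\ln2\pi+\mu-F(\mu)\big]
-\sum_{k\le d}\left\{\frac{\eta}{4\gamma}\Big(c_k-\frac\gamma g\Big)^2-\frac12\Big(\frac{c_kg}{\gamma}-1-\ln\frac{c_kg}{\gamma}\Big)\right\}.
\tag{6}
$$

*(b) Spectrum. The empirical eigenvalue distribution of $W$ tends to $\rho$. Moreover $\lambda_k(W)\to\lambda_k$ for $k\le K$, $\lambda_{K+1}(W)\to2\sigma$, and $\lambda_N(W)\to-2\sigma$.*

*(c) Alignment. For $k\le K$, the spectral measure of $e_k$ tends to $\nu_{\chi_k,\eta c_k}$. Its only possible atom is at $\lambda_k$, with mass $u_k^2=(1-G(\lambda_k)/(\eta c_k))_+$.*

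*(d) Condensation. $\frac2N\ln Z(W)\to\ln2\pi+\mu-F(\mu)$, and the spectral measure of $x/\sqrt N$ tends to $\nu_{\mu,1}$. Its only possible atom is at $\mu$, with mass $h^2=1-g$.*

*(e) Means. For $k\le K$, $\mathbb EW_{kk}\to\theta_k-\Delta_k=\chi_k-1/(\eta c_k)$ and $\mathbb Ex_k^2/N\to\gamma\Delta_k/T$.*

Formula (6) is the function $\Phi$ of Tulinski et al. (2026a, App. A.1.3). Their phases are the cases of (3). In every phase, $u_k\ne0$ exactly when $\eta c_k^2>\gamma$.

- **No condensation.** If $\gamma\ge c_1$ and $\gamma\eta\ge1$, then $g=1$, $h=0$ and $d=0$. Modes with $\eta c_k^2>\gamma$ detach to $c_k/\gamma+1/(\eta c_k)$, with $u_k^2=1-\gamma/(\eta c_k^2)$. The other modes stay at the edge. This covers the aligned and unaligned $h=0$ phases.

- **Condensation at the edge.** If $\gamma\eta<1$ and $\sum_k(c_k-\sqrt{\gamma/\eta})_+\le T(1-\sqrt{\gamma\eta})$, then $g=\sqrt{\gamma\eta}$ and every $\lambda_k$ equals $2\sigma$. Here $h^2=1-\sqrt{\gamma\eta}$ and $u_k^2=(1-\sqrt{\gamma/\eta}/c_k)_+$. When $d=0$, the condensate is unrelated to the data. When $d\ge1$, it is aligned.

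- **Condensation on an outlier.** Otherwise $g=g_0<\min\{1,\sqrt{\gamma\eta}\}$ and $d\ge1$. The top $d$ eigenvalues coalesce at $\mu>2\sigma$, with $u_k^2=1-g/(\eta c_k)$, and the others sit at $\ell_k$. With $T_d=T-\sum_{k\le d}c_k$ and $c_{K+1}=0$, equation (3) reads
$$
g=\frac{T_d+\sqrt{T_d^2+4d\gamma T}}{2T},\qquad \frac{\gamma}{c_d}<g\le\frac{\gamma}{c_{d+1}}.
$$

**Overlaps of individual eigenvectors.** Tulinski et al. (2026a) define $u_k^2$ and $h^2$ through the vectors $v_1,\dots,v_K$. Parts (b)–(d) give $(e_k\cdot v_k)^2\to u_k^2$ whenever $\lambda_k$ is a simple outlier or $u_k=0$. They give $\sum_{k\le K}(x\cdot v_k)^2/N\to h^2$ outside the condensed edge phase.

In the remaining cases, the atoms measure overlap with the whole cluster of eigenvectors whose eigenvalues approach the given point. This distinction is necessary: App. C shows that the single-vector formulas fail both for coalesced modes and at the edge.

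### 2.2 A ceiling on the spectrum

Let $\mathbb P_0$ be the Gaussian law with density proportional to $\exp(-N\|W-C/\gamma\|_F^2/4\sigma^2)$. Completing the square in (1) gives

$$
\frac{d\mathbb P}{d\mathbb P_0}=\frac{Z^{-T\eta}}{\mathcal M},\qquad
\mathcal M=\mathbb E_0Z^{-T\eta},\qquad
\frac{\mathcal Y}{\mathcal Y_0}=e^{N\eta\operatorname{tr}C^2/4\gamma}\,\mathcal M .
\tag{7}
$$

The weight $Z^{-T\eta}$ rewards a low top eigenvalue. We will see that imposing a ceiling $z>2\sigma$ on the spectrum has probability $e^{-NI(z)+o(N)}$ under $\mathbb P_0$, and that the posterior selects the ceiling minimizing $J$, where

$$
I(z)=\frac\eta2\sum_k\int_z^\infty\Big(c_k-\frac\gamma{G(s)}\Big)_+ds,\qquad
J(z)=\frac{T\eta}2\big[\ln2\pi+z-F(z)\big]+I(z).
\tag{8}
$$

The derivative $J'=\frac\eta2[T(1-G)-\sum_k(c_k-\gamma/G)_+]$ is strictly increasing. By (3), the minimizer of $J$ on $[2\sigma,\infty)$ is therefore $\mu$.

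The cost is a sum over $k$ for a simple reason. The inequality $W\prec z$ forces the $K$ diagonal entries of a Schur complement to be positive. Given the lower block of $W$, these entries are independent quadratic functions of Gaussian variables, so Chernoff's bound is explicit. The bound is sharp because the off-diagonal entries tend to zero under the tilted law. App. A gives the full proof.

## 3 Conclusion, limitations, and broader impact

The equilibrium SBM behaves like a spiked Gaussian matrix whose outliers are capped at the level fixed by (3). One change of measure gives the evidence, the spectrum and the overlaps. App. B extends the result to data of growing rank with rescaled hyperparameters.

**Limitations.** We treat equilibrium only. We do not prove the dynamical mean-field equations of Tulinski et al. (2026a) or their large-$K$ limit at fixed hyperparameters. The log-evidence is determined up to $o(N)$, and we do not describe how overlaps are distributed inside a cluster.

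**Broader impact.** This is a proof about an existing model and introduces no new system or data.

## References

Anderson, G. W., Guionnet, A., and Zeitouni, O. (2010). *An Introduction to Random Matrices.* Cambridge University Press.

Baik, J., Ben Arous, G., and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Benaych-Georges, F., Guionnet, A., and Maïda, M. (2012). Large deviations of the extreme eigenvalues of random deformations of matrices. *Probab. Theory Related Fields* 154. arXiv:1009.0135.

Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.

Biroli, G. and Guionnet, A. (2020). Large deviations for the largest eigenvalues and eigenvectors of spiked Gaussian random matrices. *Electron. Commun. Probab.* 25. arXiv:1904.01820.

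Guionnet, A. and Husson, J. (2022). Asymptotics of $k$ dimensional spherical integrals and applications. *ALEA* 19. arXiv:2101.01983.

Guionnet, A. and Maïda, M. (2005). A Fourier view on the $R$-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* 222.

Kent, J. T., Ganeiber, A. M., and Mardia, K. V. (2018). A new unified approach for the simulation of a wide class of directional distributions. *J. Comput. Graph. Statist.* 27.

Kosterlitz, J. M., Thouless, D. J., and Jones, R. C. (1976). Spherical model of a spin-glass. *Phys. Rev. Lett.* 36.

Maïda, M. (2007). Large deviations for the largest eigenvalue of rank one deformations of Gaussian ensembles. *Electron. J. Probab.* 12.

Tulinski, T., Cocco, S., Monasson, R., and Fernandez-de-Cossio-Diaz, J. (2026a). Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models. arXiv:2605.09031.

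Tulinski, T., Fernandez-de-Cossio-Diaz, J., Cocco, S., and Monasson, R. (2026b). Replica theory of spherical Boltzmann machine ensembles. arXiv:2604.17936.

## A Equilibrium phase diagram

### A.1 Two standard facts

**Wigner's theorem** (Anderson et al., 2010, Theorems 2.1.1 and 2.1.22). Let $D$ be symmetric of size $N-K$, with independent centered Gaussian entries of variance $\sigma^2/N$ above the diagonal and $2\sigma^2/N$ on it. Then, in probability, its empirical eigenvalue distribution tends to $\rho$ and its operator norm $\|D\|$ tends to $2\sigma$.

**Concentration** (Bakry–Émery and Herbst; Anderson et al., 2010, Secs. 2.3.1 and 4.4.2). Under a probability density proportional to $e^{-\kappa|w|^2/2-V(w)}$ on Euclidean space, with $V$ smooth and convex, every $L$-Lipschitz function satisfies $\mathrm Ee^{f-\mathrm Ef}\le e^{L^2/2\kappa}$.

The function $\ln Z$ is convex by Hölder's inequality. Hence concentration applies to both $\mathbb P_0$ and $\mathbb P$, with the Frobenius norm and $\kappa=N/2\sigma^2$:

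$$
\mathrm Ee^{f-\mathrm Ef}\le e^{\sigma^2L^2/N},\qquad
\Pr(|f-\mathrm Ef|\ge t)\le2e^{-Nt^2/(4\sigma^2L^2)}.
\tag{9}
$$

The functions $\lambda_j(W)$, $\|W\|$, $W_{kk}$ and $\frac2N\ln Z(W)$ are $1$-Lipschitz. Resolvent entries at $\zeta\notin\mathbb R$ are $|\operatorname{Im}\zeta|^{-2}$-Lipschitz. If $\varphi$ is $1$-Lipschitz, then $N^{-1}\operatorname{tr}\varphi(W)$ is $N^{-1/2}$-Lipschitz by the Hoffman–Wielandt inequality.

Call a sequence of symmetric matrices *regular* if its norms are bounded and its empirical eigenvalue distributions tend to $\rho$. Convergence in probability holds uniformly on suitable events of probability tending to one. We may therefore apply statements about deterministic sequences uniformly on such events.

### A.2 Evaluation of $Z(W)$

**Lemma 2.** *Let $W=W_N$ be regular, with $\lambda_1(W)\to\lambda$. Let $m$ minimize $s-F(s)$ over $s\ge\lambda$; equivalently, $m$ is the least $s\ge\lambda$ with $G(s)\le1$. Then*

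$$
\tfrac2N\ln Z(W)\to\ln2\pi+m-F(m),
$$

*and the spectral measure of $x/\sqrt N$ tends to $\nu_{m,1}$ in probability.*

*Proof.* For $z>\lambda_1(W)$, let $y=(z-W)^{-1/2}\xi$ with $\xi$ a standard Gaussian vector. In polar coordinates, $\omega=y/|y|$ has density $\det(z-W)^{1/2}s^{-N/2}$ relative to the uniform law, where $s=\omega^\top(z-W)\omega=|\xi|^2/|y|^2$. Since $\omega^\top W\omega=z-s$,

$$
Z(W)=Z(0)\,e^{N(z-1)/2}\det(z-W)^{-1/2}\;\mathrm E\big(se^{1-s}\big)^{N/2}.
\tag{10}
$$

The last factor is at most $1$, and $\frac2N\ln Z(0)\to\ln2\pi+1$ by Stirling's formula.

Choose $z=z_N>\lambda_1(W)$ so that $\operatorname{tr}(z_N-W)^{-1}=N$. For fixed $r>\lambda$, the quantity $N^{-1}\operatorname{tr}(r-W)^{-1}$ tends to $G(r)$. This limit is below $1$ for $r>m$ and above $1$ for $r<m$, so $z_N\to m$. The numbers $z_N-\lambda_i(W)$ are bounded and their reciprocals have average $1$. Their logarithms are thus uniformly integrable, which gives $N^{-1}\ln\det(z_N-W)\to F(m)$.

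In an eigenbasis, $|y|^2/N-1=\sum_ip_i(\xi_i^2-1)$, where $p_i>0$ and $\sum_ip_i=1$. Fix $0<\varepsilon<1/2$. At most $\varepsilon^{-3}$ weights exceed $\varepsilon^3$. With probability bounded below in $N$, all their indices satisfy $|\xi_i^2-1|\le\varepsilon$. The rest of the sum is independent of this event and has variance at most $2\varepsilon^3$, so it lies in $[-\varepsilon,\varepsilon]$ with probability at least $1-2\varepsilon$.

Since $|\xi|^2/N\to1$, the variable $s$ lies in any given neighborhood of $1$ with probability bounded below. The last factor in (10) is therefore $e^{o(N)}$, which proves the first claim.

Now let $\varphi$ be bounded, continuous and zero near $m$. For small $|\varepsilon|$ and large $N$, we have $W+\varepsilon\varphi(W)\prec z_N$. Apply (10) to this matrix, bound its last factor by $1$, and divide by $Z(W)$:

$$
\limsup\frac2N\ln\big\langle e^{\varepsilon x^\top\varphi(W)x/2}\big\rangle
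\le-\int\ln\Big(1-\frac{\varepsilon\varphi(t)}{m-t}\Big)\rho(dt)
=\varepsilon\int\varphi\,d\nu_{m,1}+O(\varepsilon^2).
$$

Markov's inequality, with both signs of $\varepsilon$, gives $x^\top\varphi(W)x/N\to\int\varphi\,d\nu_{m,1}$ in probability. Both measures have mass one, and every bounded continuous function is a constant plus a uniform limit of such $\varphi$. The second claim follows. ∎

### A.3 The tilted Gaussian ensemble

Write

$$
W=\begin{pmatrix}A&B^\top\\B&D\end{pmatrix},\qquad
S(\zeta)=\zeta-A-B^\top(\zeta-D)^{-1}B,
$$

where $A$ is $K\times K$ and $B$ has columns $b_1,\dots,b_K$. Under $\mathbb P_0$, the entries on and above the diagonal are independent, and $D$ is the matrix in Wigner's theorem.

Fix $z>2\sigma$. In this subsection, define $\lambda_k,\Delta_k,\chi_k$ by (4) with $z$ in place of $\mu$. Construct a law $\mathbb Q_z$ by first drawing $D$ as under $\mathbb P_0$. If $D\prec z$, reweight the conditional law of $(A,B)$ by

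$$
\exp\Big(\frac N{2\sigma^2}\sum_k\Delta_kS_{kk}(z)\Big),\qquad
S_{kk}(z)=z-A_{kk}-b_k^\top(z-D)^{-1}b_k,
$$

and normalize it. Otherwise leave it unchanged.

Given $D\prec z$, the entries of $A$ and the columns of $B$ remain independent and Gaussian. The only changes are

$$
A_{kk}\sim\mathcal N\Big(\theta_k-\Delta_k,\frac{2\sigma^2}N\Big),\qquad
b_k\sim\mathcal N\Big(0,\frac{\sigma^2}Nq_k(D)\Big),\qquad
q_k(t)=\frac{z-t}{z+\Delta_k-t}.
$$

The normalizing constant is the product over $k$ of

$$
M_k=\exp\Big(\frac N{4\sigma^2}\big[2\Delta_k(z-\theta_k)+\Delta_k^2\big]\Big)\det q_k(D)^{1/2}.
$$

Suppose that $D$ is regular and $\limsup\lambda_1(D)<z$. If $\Delta_k=0$, then $M_k=1$. If $\Delta_k>0$, then $z+\Delta_k=\ell_k$, and (2) gives

$$
\frac2N\ln M_k\to\int_z^{\ell_k}\Big(\frac{s-\theta_k}{\sigma^2}-G(s)\Big)ds
=-\eta\int_z^{\ell_k}\Big(c_k-\frac\gamma{G(s)}\Big)ds .
$$

For $s\ge2\sigma$, the last integrand is positive exactly when $s<\ell_k$. Hence, along every such sequence $D$,

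$$
\frac1N\ln\frac{d\mathbb Q_z}{d\mathbb P_0}=I(z)+\frac1{2\sigma^2}\sum_k\Delta_kS_{kk}(z)+o(1).
\tag{11}
$$

**Lemma 3.** *Under $\mathbb Q_z$, parts (b) and (c) of Theorem 1 hold with $z$ in place of $\mu$. Also $W_{kk}\to\theta_k-\Delta_k$ and $\Delta_kS_{kk}(z)\to0$ in probability.*

*Proof.* By Wigner's theorem, we may work on events where $D$ is regular and $\|D\|\to2\sigma$. Clearly $A\to\operatorname{diag}(\theta_k-\Delta_k)$.

Fix $\zeta\notin[-2\sigma,2\sigma]$. Given $D$, the form $b_k^\top(\zeta-D)^{-1}b_l$ has variance $O(1/N)$. Its mean is zero for $k\ne l$, and is $\frac{\sigma^2}N\operatorname{tr}[q_k(D)(\zeta-D)^{-1}]$ for $k=l$. Thus $S(\zeta)$ tends to the diagonal matrix with entries

$$
s_k(\zeta)=\zeta-\theta_k+\Delta_k-\sigma^2\int\frac{q_k(t)\,\rho(dt)}{\zeta-t}.
$$

Write $G=G(\zeta)$. If $\Delta_k=0$, then $s_k=1/G-\theta_k$. If $\Delta_k>0$, then $q_k(t)=1-\Delta_k/(\ell_k-t)$ and $G(\ell_k)=1/\theta_k$, so partial fractions give

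$$
s_k=\frac1G-\theta_k+\Delta_k\Big(1+\sigma^2\frac{1/\theta_k-G}{\zeta-\ell_k}\Big)
=\Big(\frac1G-\theta_k\Big)\frac{\zeta-z}{\zeta-\ell_k}.
$$

By (2),

$$
\zeta-\theta_k-\frac{\sigma^2}{\theta_k}=\Big(\frac1G-\theta_k\Big)\Big(1-\frac G{\eta c_k}\Big).
\tag{12}
$$

In both cases, with removable singularities filled in, we obtain

$$
s_k(\zeta)=\frac{\zeta-\chi_k}{1-G(\zeta)/(\eta c_k)}.
\tag{13}
$$

If $\Delta_k>0$, then $\chi_k=z$ and $s_k(z)=0$. This proves $\Delta_kS_{kk}(z)\to0$.

For nonreal $\zeta$, the upper block of $(\zeta-W)^{-1}$ is $S(\zeta)^{-1}$. Its $k$th diagonal entry tends to $1/s_k(\zeta)$, which by (5) is the Stieltjes transform of $\nu_{\chi_k,\eta c_k}$. This proves (c).

For real $\zeta>2\sigma$, the sign of $s_k(\zeta)$ is that of $\zeta-\lambda_k$. This follows from (13) if $\theta_k>\sigma$, and from $s_k=1/G-\theta_k>0$ otherwise. The matrix $\zeta-W$ is congruent to $S(\zeta)\oplus(\zeta-D)$. So if $\zeta$ differs from every $\lambda_k$, then with probability tending to one, $W$ has exactly $\#\{k:\lambda_k>\zeta\}$ eigenvalues above $\zeta$.

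For $\zeta<-2\sigma$, all $s_k(\zeta)$ are negative, so the same argument excludes eigenvalues below $\zeta$. Finally, interlacing with $D$ gives the semicircle law for $W$. Together these facts prove (b). ∎

### A.4 Evaluation of the evidence

**The posterior has a semicircular bulk.** Since $\ln Z$ is $N/2$-Lipschitz, (9) and Jensen's inequality give

$$
\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\le e^{\sigma^2T^2\eta^2N}.
$$

By Cauchy–Schwarz, $\mathbb P(E)^2\le e^{\sigma^2T^2\eta^2N}\,\mathbb P_0(E)$ for every event $E$.

Under $\mathbb P_0$, Wigner's theorem and interlacing give the semicircle law, and $\|W\|\le\|D\|+\|A\|_F+\|B\|_F$ is tight. By (9), for bounded Lipschitz $\varphi$, a fixed deviation of $N^{-1}\operatorname{tr}\varphi(W)$ from $\int\varphi\,d\rho$ has probability at most $e^{-cN^2}$ for some $c>0$. Likewise $\mathbb P_0(\|W\|>R)\le e^{-NR^2/8\sigma^2}$ for large $R$. Hence $W$ is regular on events of $\mathbb P$-probability tending to one.

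**Upper bound.** By (9) and tightness, every subsequence has a further subsequence along which $\lambda_1(W)$ converges in $\mathbb P$-probability to a constant $\lambda$. Choose events $E_N$ with $\mathbb P(E_N)\to1$ on which this convergence and regularity are uniform. Let $m$ be as in Lemma 2, and take $z>m$.

On $E_N$, for large $N$, we have $W\prec z$ and therefore $S(z)\succ0$. By interlacing, $D$ is regular and $\limsup\lambda_1(D)<z$. Equation (11) then gives $\mathbb P_0(E_N)\le e^{-NI(z)+o(N)}$. Since $\mathcal M=\mathbb E_0[Z^{-T\eta};E_N]/\mathbb P(E_N)$, Lemma 2 yields

$$
\frac1N\ln\mathcal M\le-\frac{T\eta}2\big[\ln2\pi+m-F(m)\big]-I(z)+o(1).
$$

As $z\downarrow m$, the bound becomes $-J(m)\le-J(\mu)$. Thus $\limsup N^{-1}\ln\mathcal M\le-J(\mu)$ along the full sequence.

**Lower bound.** Take $z>\mu$ and any events $E_N$ with $\mathbb Q_z(E_N)\to1$. Shrink them so that the conclusions of Wigner's theorem and Lemma 3 hold uniformly. On these events, (11) gives $d\mathbb P_0/d\mathbb Q_z=e^{-NI(z)+o(N)}$. Since $\lim\lambda_1(W)\le z$, Lemma 2 gives $\frac2N\ln Z(W)\le\ln2\pi+z-F(z)+o(1)$. Therefore

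$$
\mathbb E_0[Z^{-T\eta};E_N]\ge e^{-NJ(z)-o(N)}.
\tag{14}
$$

Letting $z\downarrow\mu$ proves $N^{-1}\ln\mathcal M\to-J(\mu)$.

The substitution $s=r+\sigma^2/r$, with $r=1/G(s)$, gives

$$
I(\mu)=\sum_{k\le d}\frac1{2\sigma^2}\int_{1/g}^{\theta_k}(\theta_k-r)\Big(1-\frac{\sigma^2}{r^2}\Big)dr,
$$

which is the last sum in (6). With (7), this proves (a).

### A.5 Weight and sample statistics

Dividing (14) by $\mathcal M$ shows that, for $z>\mu$,

$$
\mathbb Q_z(E_N)\to1\quad\Longrightarrow\quad
\mathbb P(E_N)\ge e^{-N[J(z)-J(\mu)]-o(N)}.
\tag{15}
$$

Let $f$ be a $1$-Lipschitz observable that tends to a constant $f_z$ in $\mathbb Q_z$-probability, and suppose that $f_z\to f_\mu$ as $z\downarrow\mu$. Apply (15) to $E_N=\{|f-f_z|\le\varepsilon\}$, compare with (9), and let $\varepsilon\downarrow0$. This gives

$$
\limsup_N|\mathbb Ef-f_z|\le2\sigma\sqrt{J(z)-J(\mu)}.
$$

Letting $z\downarrow\mu$ shows that $\mathbb Ef\to f_\mu$. By (9), also $f\to f_\mu$ in probability.

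By Lemma 3, this applies to the eigenvalues in (b), to $W_{kk}$, and, after scaling, to the real and imaginary parts of $[(\zeta-W)^{-1}]_{kk}$. This proves (b), (c) and the first half of (e).

For (d), apply Lemma 2 with $\lambda=\lambda_1$. We must check that $m=\mu$. If $\lambda_1=\mu$, this follows from $G(\mu)=g\le1$. Otherwise $\mu>\ell_1\ge2\sigma$, so $g=g_0$ and the right side of (3) vanishes. Then $G(\mu)=1$, and again $m=\mu$.

Finally, integration by parts gives $\mathbb E\nabla\mathcal L=0$, that is,

$$
\gamma\,\mathbb EW=C-\frac TN\,\mathbb E\,xx^\top .
\tag{16}
$$

Its diagonal entries give the second half of (e), completing the proof of Theorem 1. ∎

Part (e) determines both mean matrices. By symmetry they are diagonal and constant on the last $N-K$ coordinates. Their traces are $\operatorname{tr}\mathbb E\,xx^\top=N$ and $\operatorname{tr}\mathbb EW=(\operatorname{tr}C-T)/\gamma$. In particular, $\|\mathbb EW\|_F=O(1)$.

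## B Data of growing rank

**Corollary 4.** *Theorem 1 remains true if $C$ is replaced in (1) by symmetric matrices $C_N$ with $\|C_N-C\|_F\to0$.*

*Proof.* The new posterior is $\mathbb P'=e^f\mathbb P/\mathbb Ee^f$, where $f=\frac{N\eta}2\operatorname{tr}[(C_N-C)W]$. This function has Lipschitz constant $o(N)$, and $\mathbb Ef=o(N)$ because $\|\mathbb EW\|_F=O(1)$. By (9) and Jensen's inequality, both $\mathbb Ee^f$ and $\mathbb Ee^{2f}$ are $e^{o(N)}$. This proves (a) and gives $\mathbb P'(E)^2\le e^{o(N)}\mathbb P(E)$.

Fixed deviations of the Lipschitz observables used above are exponentially unlikely under $\mathbb P$, so their limits persist under $\mathbb P'$. Since $\mathbb P'$ also satisfies (9), their means converge too. Lemma 2 and (16) give the remaining claims. ∎

This covers regime DR2.2 of Tulinski et al. (2026a), where the number $K$ of samples grows and only $K'$ eigenvalues of $C$ are of order $K$. The posterior is unchanged on replacing $(C,\gamma,\eta,T)$ by $(\frac{K'}KC,\frac{K'}K\gamma,\frac K{K'}\eta,K')$. The remaining rescaled eigenvalues are uniformly $o(1)$ and have bounded sum, so their squares sum to $o(1)$. Corollary 4 therefore applies with rank $K'$ when the rescaled hyperparameters are fixed and the leading rescaled eigenvalues converge to positive limits.

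## C Individual eigenvectors in a cluster

This appendix is not needed for Theorem 1. It explains why the overlaps are stated through spectral measures.

**Proposition 5.**

*(i) If $K=d=1$ and $g<g_0$, the limits $\mathbb E(e_1\cdot v_1)^2\to u_1^2$ and $\mathbb E(x\cdot v_1)^2/N\to h^2$ cannot both hold.*

*(ii) If $d\ge2$, then $\mathbb E(e_2\cdot v_2)^2$ does not tend to $u_2^2$.*

Case (i) is the aligned edge phase. It occurs, for example, when $c_1=T=1$ and $\gamma<\eta<1$.

*Proof.* Sign symmetry in the eigenbasis gives

$$
\langle x_k^2\rangle=\sum_j(e_k\cdot v_j)^2\langle(x\cdot v_j)^2\rangle .
\tag{17}
$$

By Theorem 1, the total overlap with finitely many eigenvectors whose eigenvalues tend to $\mu$ is at most the limiting atom plus $o(1)$ in probability. For such an overlap, convergence in mean to the atom therefore implies convergence in probability.

(i) If both limits held, (17) would give $\liminf\mathbb Ex_1^2/N\ge u_1^2h^2$. But (e) and (12) show that the limit is $u_1^2(c_1-\gamma/g)/T$. This is strictly smaller, because $u_1\ne0$ and $g<g_0$.

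(ii) Suppose the limit held. Then, in probability, $(e_2\cdot v_2)^2\to u_2^2>0$ and $(e_2\cdot v_1)^2\to0$. Let $\Gamma=N(\lambda_1(W)-\lambda_2(W))$. Exchanging $v_1$ and $v_2$ preserves Lebesgue measure and changes $\mathcal L$ by at most $\eta c_1\Gamma/2$. Hence, for every fixed $R$,

$$
\mathbb P(\Gamma\le R)\le e^{\eta c_1R/2}\,\mathbb P\big((e_2\cdot v_1)^2\ge u_2^2/2\big)+o(1)\to0.
$$

For $j\ge2$, condition on all coordinates of $x$ except $(x\cdot v_1,x\cdot v_j)=r(\cos\phi,\sin\phi)$. The angle has density proportional to $e^{-a\sin^2\phi/2}$, where $a=r^2(\lambda_1(W)-\lambda_j(W))$. Under this density, the mean of $a\sin^2\phi$ is bounded by an absolute constant $L$. Thus $\langle(x\cdot v_j)^2\rangle\le LN/\Gamma$.

Equation (17) now gives $\langle x_2^2\rangle/N\le(e_2\cdot v_1)^2+L/\Gamma\to0$ in probability. The left side is at most $1$, so $\mathbb Ex_2^2/N\to0$. This contradicts (e), since $\Delta_2>0$. ∎
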